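# A Short Proof of Consistency for Predictive Model Selection with Multiple Data Records

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The consistency theorem of Djurić and Kay for Bayesian predictive order estimation is proved from one deterministic inequality and Markov's inequality. The setting is a fixed finite family of nested linear models that contains the true model, with known noise variance. Of $M$ data records, $L$ are used for estimation. The symmetric and sequential estimators are shown together to be consistent whenever $L/M\to0$, which includes the original case of fixed $L$. The noise need only be zero mean, white, and uncorrelated between records. No limit theorem and no variance of a quadratic form are used. For independent Gaussian records, the condition $L/M\to0$ is also shown to be necessary, provided that some candidate order exceeds the true one.**

## I. Introduction

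A basic requirement on a model order estimator is consistency: the probability of choosing a wrong order should vanish as data accumulate. For criteria such as those of Akaike [1] and Schwarz [2], the matter is decided by the growth of the penalty [3], [4]. For least squares cross-validation, it is decided by the fraction of the data used for fitting [5], [6].

Djurić and Kay [7] obtained two order estimators, the symmetric and the sequential, from Bayesian predictive densities. Both use $L$ out of $M$ records for estimation and the others for validation. Their main result, Proposition 1 of [7], says that for nested linear models in white Gaussian noise the symmetric estimator is consistent when $L$ is fixed and $M\to\infty$. Its proof expands the crosscorrelations between records and finds the probability limit of each resulting term. The closest later work known to us is that of Chakrabarti and Samanta [8], who treat the same type of criterion in general regression by means of moment inequalities for quadratic forms.

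Here we avoid the expansion. Up to a constant, either criterion is a sum of three nonnegative terms: a residual energy, a correction that increases with the order, and a penalty. The correction cannot favor a model that is too large, and its total energy is too small to hide a missing signal. Its fluctuations therefore need not be studied. It suffices to compare the selected model with the true one and compute two mean energies. Such a comparison is the familiar "basic inequality" of penalized least squares [9], [10]. Our contribution is the observation that, together with the monotonicity of the correction, it gives the whole theorem.

Section II lists the assumptions, and Section III puts the two estimators in a common form. Section IV contains the consistency proof and the two companion results of [7], on inconsistency and on the choice of $L$. Section V compares the argument with earlier ones, and Section VI concludes. Only the definitions of the estimators are taken from [7].

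## II. Problem Formulation

We observe $M$ real records of length $N$,

$$\mathbf y_j=\mathbf s+\mathbf e_j,\qquad j=1,\dots,M,$$

where $\mathbf s$ is deterministic. For $k=1,\dots,q$, the model $\mathcal M_k$ asserts that $\mathbf s$ lies in the column space of a known $N\times k$ matrix $\mathbf H_k$ of rank $k$. These spaces are nested. Let $\mathbf P_k$ be the orthogonal projection onto the $k$th space, and let $\mathbf Q_k=\mathbf I-\mathbf P_k$.

Some model is correct, and the true order $m$ is the smallest $k$ with $\mathbf Q_k\mathbf s=\mathbf 0$. Thus, if $m>1$,

$$d=\min_{k<m}\|\mathbf Q_k\mathbf s\|>0.$$

This is the meaning of order used in [7, eq. (B-4)]. The signal, the models, and the known variance $\sigma^2>0$ do not depend on $M$.

Unless more is stated, we assume about the noise only that

$$E(\mathbf e_j)=\mathbf 0,\qquad E(\mathbf e_j\mathbf e_j^T)=\sigma^2\mathbf I,\qquad E(\mathbf e_i\mathbf e_j^T)=\mathbf 0\quad(i\ne j).\tag{1}$$

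The independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise of [7] is a special case.

For an estimator $\hat m$, write $\mathcal P_o=\mathcal P(\hat m>m)$ and $\mathcal P_u=\mathcal P(\hat m<m)$. The estimator is *consistent* if $\mathcal P_o+\mathcal P_u\to0$ as $M\to\infty$.

## III. The Symmetric and Sequential Estimators

Let $1\le L<M$, where $L$ may depend on $M$, and put $\mathbf y^{(n)}=\mathbf y_1+\dots+\mathbf y_n$. Each estimator [7, eqs. (20), (21)] selects a $k\in\{1,\dots,q\}$ that minimizes

$$J_k=-\|\mathbf P_k\mathbf y^{(M)}\|^2+R_k+kc.\tag{2}$$

Ties may be broken by any rule. For the symmetric estimator,

$$R_k=\sum_{j=1}^M\|\mathbf P_k\mathbf y_j\|^2,\qquad c=\frac{M(M-1)}{M-L}\,\sigma^2\ln\frac ML,$$

and for the sequential estimator,

$$R_k=\frac ML\|\mathbf P_k\mathbf y^{(L)}\|^2,\qquad c=M\sigma^2\ln\frac ML.$$

In either case, let $R$ denote the expression for $R_k$ with $\mathbf P_k$ replaced by $\mathbf I$. Two properties will be needed.

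*Property 1:* $0\le R_1\le\dots\le R_q\le R$.

This holds because the projections are nested.

*Property 2:* For both estimators, $M\sigma^2\ln(M/L)\le c\le M\sigma^2\ln M$, and $c$ is strictly decreasing in $L$.

The sequential case is immediate. In the symmetric case, the lower bound follows from $M-1\ge M-L$. The quotient $(\ln M-\ln L)/(M-L)$ is the slope of a chord of the strictly concave logarithm, so it strictly decreases with $L$. Setting $L=1$ gives the upper bound. The monotonicity was already noted in [7].

## IV. Consistency and the Choice of Estimation Records

We ask for which sequences $L$ the estimators are consistent, and how the two kinds of error change with $L$ when $M$ is given. The main result comes first.

*Proposition 1:* Under the assumptions of Section II, both estimators are consistent if $L/M\to0$, and in particular if $L$ is fixed. More precisely, for all $1\le L<M$,

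$$\mathcal P_o\le\frac{N}{\ln(M/L)},\qquad \mathcal P_u\le\frac{6N\sigma^2+2\ell\|\mathbf s\|^2+2m\sigma^2\ln M}{Md^2},\tag{3}$$

where $\ell=1$ for the symmetric estimator and $\ell=L$ for the sequential one. (If $m=1$, the second bound is replaced by $\mathcal P_u=0$.)

*Proof:* Write $k=\hat m$, $\mathbf e=\mathbf e_1+\dots+\mathbf e_M$, and $\mathbf y=\mathbf y^{(M)}=M\mathbf s+\mathbf e$. Add $\|\mathbf y\|^2$ to both sides of $J_k\le J_m$. Since $\mathbf Q_m\mathbf y=\mathbf Q_m\mathbf e$, we get

$$\|\mathbf Q_k\mathbf y\|^2+R_k+kc\ \le\ \|\mathbf e\|^2+R_m+mc.\tag{4}$$

If $k>m$, then $R_k\ge R_m$, and (4) gives

$$c\le\|\mathbf e\|^2.\tag{5}$$

If $k<m$, then $Md\le\|\mathbf Q_k(\mathbf y-\mathbf e)\|\le\|\mathbf Q_k\mathbf y\|+\|\mathbf e\|$. Squaring, with $(a+b)^2\le2a^2+2b^2$, and using (4) gives

$$M^2d^2\le4\|\mathbf e\|^2+2R+2mc.\tag{6}$$

Neither (5) nor (6) involves $k$. By (1),

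$$E\|\mathbf e\|^2=MN\sigma^2,\qquad E(R)=M(\ell\|\mathbf s\|^2+N\sigma^2).$$

Markov's inequality applied to (5) and (6), with the bounds on $c$ from Property 2, yields (3). Both bounds tend to zero when $L/M\to0$. ◇

This proves Proposition 1 of [7] and the sequential analogue mentioned there. The converse is as follows.

*Proposition 2:* Suppose in addition that the $\mathbf e_j$ are independent and Gaussian, and that $q>m$. Along any sequence $M\to\infty$ on which $M/L$ is bounded, both estimators satisfy $\liminf\mathcal P(\hat m\ne m)>0$. Hence each is consistent if and only if $L/M\to0$.

*Proof:* The proof is in the Appendix.

In particular, consistency fails when $M-L$ is fixed, which is Proposition 2 of [7]. For the symmetric estimator, (3) gives $\mathcal P_u\to0$ for every choice of $L$, so the failure comes from overparametrization alone. The condition $q>m$ is implicit in [7] and cannot be dropped. If $q=m$, then $\mathcal P_o=0$, and the symmetric estimator is consistent for every choice of $L$.

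Proposition 3 of [7] follows from a standard exchange argument.

*Proposition 3:* For fixed $M$ and any fixed data, the symmetric estimate is nondecreasing in $L$. Consequently, its $\mathcal P_o$ is smallest at $L=1$, and its $\mathcal P_u$ is smallest at $L=M-1$.

*Proof:* Let $L<L'$ have penalties $c>c'$ and estimates $k,k'$. The data term $D_k=J_k-kc$ does not depend on $L$, so

$$D_k+kc\le D_{k'}+k'c,\qquad D_{k'}+k'c'\le D_k+kc'.$$

Adding these gives $(k-k')(c-c')\le0$, and so $k\le k'$. ◇

## V. Relation to Other Consistency Proofs

The proof in [7, App. B] works with the indefinite form $\sum_{i\ne j}\mathbf y_i^T(\mathbf P_m-\mathbf P_k)\mathbf y_j$, one competing order at a time. It separates signal, mixed, and noise terms. The last two are controlled by Chebyshev's inequality, with the variance of the noise term taken from the cumulant formula for Gaussian quadratic forms. The limits are then assembled by Slutsky's theorem, with different normalizations for $k<m$ and $k>m$.

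None of these steps occurs in the proof of Proposition 1. Indeed, the variance in question need not be finite under (1). Take $\mathbf e_j=\tau\mathbf g_j$, where the $\mathbf g_j$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ vectors and $\tau$ is an independent scalar with $E(\tau^2)=1$ and $E(\tau^4)=\infty$. Then (1) holds, while the noise term has infinite variance for every $k\ne m$.

The symmetric criterion comes from a geometric mean of predictive densities, as does the geometric intrinsic Bayes factor of Berger and Pericchi [11]. Chakrabarti and Samanta [8, Theorem 4.1] prove consistency for criteria of this kind when the training fraction tends to zero. They use uniform asymptotic expansions, Whittle's moment inequalities, and a sum of error probabilities over competing models. Their setting is broader than ours in allowing general designs and growing model families. It assumes independent errors with at least four moments and a training size that tends to infinity, which excludes fixed $L$. The role of a vanishing training fraction is thus known from [5], [6], and [8], and we do not claim it as new.

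The principle that a penalty must outgrow the noise, yet stay below the energy of a missing signal, is also classical [3], [4]. General versions, such as [12], rest on limit theorems for minimized empirical risks. The shortest adaptation of the classical argument to (2) that we know uses a law of large numbers for each $k<m$, a chi-square law for each $k>m$, and a union bound over $k$. Inequality (4) replaces all three, because it reduces every error to one of two events that do not mention the selected order. It also handles both estimators, with fixed or growing $L$, at once.

The price is numerical looseness. The bounds (3) hold for every $M$ and do not require the extra assumptions (27)–(29) behind the Cantelli bounds of [7]. However, the first of them exceeds one unless $M/L>e^N$. They serve to prove convergence and should not be used to tune $L$.

## VI. Conclusion

For a fixed nested family that contains the true model, the consistency of the Djurić–Kay estimators follows from comparing the selected and true models in a criterion whose terms are nonnegative. Overparametrization requires the energy of the summed noise to reach one penalty step. Underparametrization requires a nonnegative quantity of mean $o(M^2)$ to reach $M^2d^2$. When $L/M\to0$, Markov's inequality shows that both events have vanishing probability, under the second-order assumptions (1) alone. For independent Gaussian records and $q>m$, the condition on $L$ cannot be weakened.

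## Appendix

*Proof of Proposition 2:* Let $M/L\le B$ along the sequence considered. Since $J_{m+1}<J_m$ implies $\hat m\ne m$, it suffices to bound the probability of this event from below.

By nestedness, $\mathbf P_{m+1}-\mathbf P_m=\mathbf u\mathbf u^T$ for a unit vector $\mathbf u$ orthogonal to $\mathbf s$. The variables $x_j=\mathbf u^T\mathbf y_j/\sigma$ are therefore independent and standard normal. Put

$$Z_n=n^{-1/2}\sum_{j=1}^n x_j,\qquad \rho=L/M.$$

We shall use the inequality $\ln(1/\rho)\le(1-\rho)/\rho$.

For the symmetric estimator, it gives $c/(M\sigma^2)\le(M-1)/L\le B$. Hence, by (2),

$$\frac{J_m-J_{m+1}}{M\sigma^2}\ \ge\ Z_M^2-\frac1M\sum_{j=1}^Mx_j^2-B,$$

and so

$$\mathcal P(J_{m+1}<J_m)\ \ge\ \mathcal P(Z_M^2>B+2)-\mathcal P\Big(\frac1M\sum_{j=1}^Mx_j^2>2\Big).$$

The first term is a positive constant because $Z_M$ is standard normal. The second tends to zero by the weak law of large numbers.

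For the sequential estimator,

$$\frac{J_m-J_{m+1}}{M\sigma^2}=(Z_M-Z_L)(Z_M+Z_L)-\ln\frac1\rho.$$

Since $E(Z_MZ_L)=\sqrt\rho$, the two factors are uncorrelated jointly Gaussian variables with variances $2(1-\sqrt\rho)$ and $2(1+\sqrt\rho)$. Their product equals $2\sqrt{1-\rho}\,G_1G_2$, where $G_1$ and $G_2$ are independent and standard normal. Also, $\ln(1/\rho)\le B(1-\rho)\le B\sqrt{1-\rho}$. Therefore

$$\mathcal P(J_{m+1}<J_m)\ \ge\ \mathcal P(2G_1G_2>B),$$

which is again a positive constant.

Finally, if $L/M$ does not tend to zero, then $M/L$ is bounded along some subsequence, and consistency fails. The reverse implication is Proposition 1. ◇
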